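# Levels and curves of the $L_1$-error in the iterative proportional fitting procedure

Claude

*Autonomous unpublished manuscript*

**Abstract** The $L_1$-error of the Iterative Proportional Fitting procedure is known to be non-increasing, and to converge to one of finitely many levels formed from partial sums of the target marginals. We ask how much more can be said when the weights are unknown. For finite matrices and marginals of total one, the error is within $\varepsilon$ of a level in all but $320/\varepsilon^3$ steps, whatever the size and the entries of the matrix. For doubly stochastic scaling of an $n\times n$ matrix, it is within $\varepsilon$ of an even integer in all but $160n^3/\varepsilon$ steps. A construction shows that, for small $\varepsilon$, both bounds are optimal up to a constant factor. When the marginals are also free, every strictly decreasing sequence in $(0,2)$ is the exact error sequence of a countable matrix, and every initial segment is realized by a finite matrix. Strictness cannot be dropped, because a repeated error value implies a sharp bound on the distance to the limiting error.

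**Keywords** Biproportional fitting · Lower bounds · Matrix scaling · Prescribed convergence curves · Sinkhorn algorithm

## 1 Introduction

This paper studies the course of the $L_1$-error of the Iterative Proportional Fitting (IPF) procedure, uniformly over all inputs. The notation follows Pukelsheim (2014). A $k\times\ell$ *weight matrix* $A=((a_{ij}))$ is nonnegative and has no zero row or column. The *target marginals* $r=(r_1,\dots,r_k)$ and $s=(s_1,\dots,s_\ell)$ are positive, and their totals may differ. A plus-sign or a set in a subscript means summation, and a prime on a set means its complement.

Step $0$ scales the columns of $A$ to the sums $s$. Thereafter odd steps scale the rows to the sums $r$, and even steps scale the columns to the sums $s$. The matrix $A(t)$ produced in step $t$ has $L_1$-error
$$f(t)=\sum_{i\le k}|a_{i+}(t)-r_i|+\sum_{j\le \ell}|a_{+j}(t)-s_j| ,$$
which is also the $L_1$-distance between $A(t)$ and $A(t+1)$. Let $J_A(I)$ be the set of columns with a positive weight in some row of $I$. Pukelsheim (2014, Lemma 2) proves that $f$ is non-increasing and that
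$$\lim_{t\to\infty}f(t)=\max_{I\subseteq\{1,\dots,k\}}\bigl(r_I-s_{J_A(I)}+s_{J_A(I)'}-r_{I'}\bigr).\tag{1}$$
By his Theorem 3, the limit is zero if and only if some nonnegative matrix that vanishes wherever $A$ does has marginals $r$ and $s$.

Formula (1) does not involve the sizes of the positive weights. It confines the limit to a finite set of *levels* determined by the marginals. The time needed to approach the limit does depend on the weights, and it is unbounded already for $2\times2$ matrices. Nevertheless (1) has a finite-time counterpart that is free of the weights: the error is close to *some* level in all but a bounded number of steps. We determine the worst-case order of this number. We then show that, once the marginals may vary too, a strictly decreasing error sequence obeys no further law.

### 1.1 The literature on the speed of the IPF procedure

Monotonicity of the $L_1$-error goes back to Bregman (1967). Gietl and Reffel (2013) prove that the even-step and odd-step subsequences always converge. Aas (2014) and Brossard and Leuridan (2018) describe the block structure of the two limits.

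Quantitative work mostly bounds the time to reach a small error, see Altschuler et al. (2017), Chakrabarty and Khanna (2021), and Léger (2021). Wang (2026a) obtains the sharp rate $O(1/t)$ when a fit exists. He (2026) gives spectral upper bounds and accompanying lower bounds. Hayashi et al. (2024) bound the time to detect a violation of Hall's condition. Such upper bounds necessarily depend on the weights or restrict them.

The work closest to ours is Wang (2026b). For weights proportional to $\exp(-C_{ij}/\tau)$, with a fixed cost matrix $C$ and $\tau\to0$, he shows that the iterates become piecewise constant in rescaled time. The ratios of current to target marginals then take values in a finite set that does not depend on $C$. Thus the staircase shape of the error is known in this limit. Our Theorem 1 holds for every weight matrix without a passage to a limit, and one of its bounds is also independent of the dimensions. We know of no earlier bound of this kind, upper or lower.

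The potential in Section 2 is a dual form of the curve used by Lovász and Simonovits (1990) for Markov chains. The example in Section 3 sends mass back and forth along one path, a device familiar from Zadeh's (1973) bad networks.

### 1.2 The literature on prescribed convergence curves

Greenbaum et al. (1996) prove that every non-increasing convergence curve is possible for the GMRES method. Bauschke et al. (2009) characterize arbitrarily slow convergence of alternating orthogonal projections. We are not aware of an exact realization theorem for the IPF procedure.

One restriction is known. Reffel (2014) shows that the procedure terminates either within its first two steps or never. By our Theorem 3 the error may nevertheless fall from nearly two to nearly zero in any chosen step. For countable matrices it may converge faster than any prescribed rate. Theorem 4 adds a new restriction. Its proof uses the layering argument of Hopcroft and Karp (1973) and Even and Tarjan (1975).

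### 1.3 Section overview

Section 2 defines the levels. It bounds the time that the error spends in a short interval away from them (Lemma 1), and hence the total time away from them (Theorem 1).

Section 3 constructs a matrix whose error descends through many levels and approaches each of them slowly (Lemma 2). This gives matching lower bounds (Theorem 2). No attempt is made to optimize constants.

Section 4 shows how to cancel an error in a chosen step by adjoining a row and a column (Lemmas 3 and 4). Theorem 3 realizes all strictly decreasing curves, with finite segments realized by matrices whose size has the optimal order. Theorem 4 treats repeated values.

## 2 The levels of the $L_1$-error

In this section and the next, all matrices are finite, with $k,\ell\ge2$.

**Definition 1** The *levels* of the marginals $r$ and $s$ are the number $|r_+-s_+|$ and the numbers
$$|r_I-s_J|+|r_{I'}-s_{J'}|,$$
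where $I$ and $J$ are non-empty proper subsets of the rows and of the columns. A step $t$ is *$\varepsilon$-transient* when $f(t)$ differs from every level by more than $\varepsilon$.

Every level is needed in what follows. Indeed, put $a_{ij}=r_i$ on $(I\times J)\cup(I'\times J')$ and $a_{ij}=0$ elsewhere. Then $f(t)$ equals the level of $(I,J)$ for all $t$. Putting $a_{ij}=r_i$ everywhere gives the constant error $|r_+-s_+|$.

The error always lies between $|r_+-s_+|$ and $r_++s_+$, a range of length at most $2r_+$. Hence transient steps exist only if $\varepsilon<2r_+$. We assume this, and set
$$\kappa=\min\{k,\,2r_+/\varepsilon\}\ge1 .$$

For an odd step $t$ we abbreviate $b_{ij}=a_{ij}(t)$, $\alpha_i=a_{i+}(t-1)/r_i$, and $\gamma_j=s_j/b_{+j}$. Then $a_{ij}(t-1)=\alpha_ib_{ij}$ and $a_{ij}(t+1)=\gamma_jb_{ij}$. Summation shows that the ratios evolve by weighted averaging,
$$\gamma_j=\sum_{i\le k}\frac{b_{ij}}{b_{+j}}\,\alpha_i,\qquad \frac{a_{i+}(t+1)}{r_i}=\sum_{j\le\ell}\frac{b_{ij}}{r_i}\,\gamma_j .\tag{2}$$

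**Lemma 1** (Passage time) *For every interval of length $\varepsilon$, at most $40\kappa r_+/\varepsilon$ steps are $\varepsilon$-transient and have their $L_1$-error in this interval.*

*Proof* The proof has four parts. The first part defines a potential. For real $\theta$ let
$$F_\theta(t)=\sum_{i\le k}|a_{i+}(t)-\theta r_i|\quad(t\text{ even}),\qquad F_\theta(t)=\sum_{j\le\ell}|s_j-\theta a_{+j}(t)|\quad(t\text{ odd}).$$
As a function of $\theta$ this is convex and $r_+$-Lipschitz, with $F_1(t)=f(t)$. Put $w=\varepsilon/(4r_+)$, and let $\Phi(t)$ be the mean of $F_\theta(t)$ over $\theta\in\Theta=[1-w,1+w]$. Then
$$f(t)\le\Phi(t)\le f(t)+\varepsilon/8.\tag{3}$$

Let $t$ be odd. By (2) and the triangle inequality, $F_\theta(t+1)\le\sum_{i,j}b_{ij}|\gamma_j-\theta|=F_\theta(t)$. Moreover
$$F_\theta(t-1)=\sum_{i,j}b_{ij}|\alpha_i-\theta|,\qquad F_\theta(t)=\sum_j\Bigl|\sum_i b_{ij}(\alpha_i-\theta)\Bigr| .$$
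Define $I=\{i\mid\alpha_i<\theta\}$, $J=\{j\mid\gamma_j<\theta\}$, and the cut $C(\theta)=(I\times J')\cup(I'\times J)$. The inner sum in $F_\theta(t)$ is negative exactly for $j\in J$. Therefore
$$F_\theta(t-1)-F_\theta(t)=2\sum_{(i,j)\in C(\theta)}b_{ij}\,|\alpha_i-\theta| .\tag{4}$$
In particular $\Phi$ is non-increasing.

The second part shows that in a transient odd step all these cuts are heavy. Fix $\theta\in\Theta$ and set
$$g=\sum_{j\in J}b_{+j}(1-\gamma_j)+\sum_{j\in J'}b_{+j}(\gamma_j-1),\qquad \lambda=r_I-s_J+s_{J'}-r_{I'} .$$
A term of $g$ differs from its counterpart in $f(t)=\sum_jb_{+j}|1-\gamma_j|$ only if $\gamma_j$ lies between $1$ and $\theta$. Thus $0\le f(t)-g\le2wr_+=\varepsilon/2$. From $b_{i+}=r_i$ we get $g-\lambda=2(b_{I'\times J}-b_{I\times J'})$, whence
$$|f(t)-\lambda|\le\varepsilon/2+2b_{C(\theta)} .\tag{5}$$

Now let $t$ be $\varepsilon$-transient. If $J$ were empty or contained all columns, then $|g|=|r_+-s_+|\le f(t)$, and $f(t)$ would be within $\varepsilon/2$ of this level. Hence $J$ is non-empty and proper, and by (2) so is $I$. The level of $(I,J)$ equals $\max\{|\lambda|,|r_+-s_+|\}$. Since $f(t)\ge|r_+-s_+|$, this level is at least as close to $f(t)$ as $\lambda$ is. So (5) yields
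$$b_{C(\theta)}>\varepsilon/4\quad\text{for all }\theta\in\Theta .\tag{6}$$

The third part deduces from (6) that
$$\Phi(t-1)-\Phi(t)\ge\frac{\varepsilon^2}{16\kappa r_+}.\tag{7}$$
The points within distance $x$ of $\{\alpha_1,\dots,\alpha_k\}$ fill at most a fraction $kx/w$ of $\Theta$. Hence the mean distance of $\theta\in\Theta$ from this set is at least $w/(2k)$. By (4) and (6) the decrease of $\Phi$ is at least $2(\varepsilon/4)w/(2k)=\varepsilon^2/(16kr_+)$.

For the other estimate fix a cell $(i,j)$. The numbers $\theta\in\Theta$ with $(i,j)\in C(\theta)$ form an interval on one side of $\alpha_i$, of length $\mu_{ij}$ say. The integral of $|\alpha_i-\theta|$ over it is at least $\mu_{ij}^2/2$. Integration of (6) gives $\sum b_{ij}\mu_{ij}\ge w\varepsilon/2$. By (4) and the Cauchy–Schwarz inequality the decrease of $\Phi$ is at least
$$\frac1{2w}\sum_{i,j}b_{ij}\mu_{ij}^2\ge\frac{(w\varepsilon/2)^2}{2wr_+}=\frac{\varepsilon^3}{32r_+^2}.$$
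The two estimates prove (7).

The fourth part counts. Let $t_0\le t_1$ be two of the steps in question. Their errors differ by at most $\varepsilon$, so no level lies between them. By monotonicity all steps from $t_0$ to $t_1$ are transient. By (3), $\Phi(t_0)-\Phi(t_1)\le9\varepsilon/8$. By (7), at most $18\kappa r_+/\varepsilon$ odd steps lie in $(t_0,t_1]$. Hence $t_1-t_0+1\le36\kappa r_+/\varepsilon+2\le40\kappa r_+/\varepsilon$. □

**Theorem 1** (Staircase) *Let $A$ be a $k\times\ell$ weight matrix and let $\varepsilon>0$.*

(a) *If $r_+=1$, then at most $160\min\{k,2/\varepsilon\}/\varepsilon^2\le320/\varepsilon^3$ steps are $\varepsilon$-transient.*

(b) *If all marginals are integers and $r_+=s_+=M$, then $f(t)$ is within $\varepsilon$ of an even integer in all but at most $160kM^2/\varepsilon$ steps. For an $n\times n$ matrix with all marginals equal to one, the bound is $160n^3/\varepsilon$.*

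*Proof* (a) The range of $f$ is covered by $\lceil2/\varepsilon\rceil\le4/\varepsilon$ intervals of length $\varepsilon$. Apply Lemma 1 to each of them.

(b) All levels are even integers, and $0\le f(t)\le 2M$. For $p=0,1,\dots$ consider the steps in which the distance of $f(t)$ from the even integers lies in $(2^p\varepsilon,2^{p+1}\varepsilon]$. They are $2^p\varepsilon$-transient, and their errors are covered by $2M$ intervals of length $2^p\varepsilon$. By Lemma 1 there are at most $80kM^2/(2^p\varepsilon)$ of them. Summation over $p$ gives the claim. □

Part (a) says little when the levels are dense, but its proof still gives structural information. By (3) and (7), inequality (6) holds in at most $36\kappa r_+^2/\varepsilon^2$ odd steps. In every other odd step there are sets $I$ and $J$, possibly empty or exhaustive, such that $A(t)$ has mass at most $\varepsilon/4$ outside the blocks $I\times J$ and $I'\times J'$. By (5), $f(t)$ is then within $\varepsilon$ of $r_I-s_J+s_{J'}-r_{I'}$. This is a finite-time version of the block decomposition from which Pukelsheim (2014) derives (1).

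## 3 A slow descent through many levels

To attain the bounds of Theorem 1, the error must pass many levels and must approach each of them as slowly as Lemma 1 permits. A slow approach occurs when a unit of mass is pushed through a long chain of rows. There is no room for many long chains, so one chain is used repeatedly, in alternating directions.

**Lemma 2** (Shuttle) *Let $2\le m\le N$ be integers and let $0<\varepsilon\le1/4$. There are a weight matrix with $m+3$ rows and integer marginals with $r_+=s_+\le2011N$ such that, in at least $100mN^2/\varepsilon$ steps, the $L_1$-error differs from every even integer by more than $\varepsilon$.*

*Proof* Put $h=1000N$, $R=\lfloor hm/(4\varepsilon)\rfloor$, and $T_p=30^pR$ for $p=1,\dots,N+1$. Note that $R\ge hm\ge4000$.

The rows are a chain $0,1,\dots,m$, a source $S$, and a drain $D$, with marginals
$$r_0=r_m=h,\qquad r_1=\dots=r_{m-1}=1,\qquad r_S=2N,\qquad r_D=8N .$$
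Rows $0$ and $m$ are called *hubs*. Let $H(p)=0$ for odd $p$ and $H(p)=m$ for even $p$. There are three kinds of columns, and all weights not listed are zero.

- Four columns have a single weight $1$, in rows $0,m,S,D$ respectively. Their marginals are $h-1$, $h-1$, $8N+1$, and $N$.
- *Link* $j=1,\dots,m$ has marginal $1$, and weight $1$ in rows $j-1$ and $j$.
- *Courier* $p=1,\dots,N$ has marginal $1$, and weights $1,\ u_p,\ u_pv_p$ in rows $S,\ H(p),\ D$. The positive numbers $u_p$ and $v_p$ are chosen below.

Both marginal totals equal $2h+10N+m-1\le2011N$.

We refer to step $2\tau$ as *round* $\tau$. In round $\tau$ let $\alpha_i(\tau)$ be the sum of row $i$ divided by $r_i$. Link $j$ has an entry $x_j(\tau)$ in row $j-1$ and the entry $1-x_j(\tau)$ in row $j$, with $x_j(0)=1/2$. The argument $\tau$ is often omitted. From one round to the next, the quotient of the entries of a column in rows $i_1$ and $i_2$ is multiplied by $\alpha_{i_2}/\alpha_{i_1}$. In particular
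$$x_j(\tau+1)=\frac{x_j/\alpha_{j-1}}{x_j/\alpha_{j-1}+(1-x_j)/\alpha_j},\qquad\text{where }\ \alpha_i=1-x_i+x_{i+1}\ \text{ for }0<i<m.\tag{8}$$

The analysis has five parts. The first part schedules the couriers. Whatever their weights, we have $\alpha_S\in[4,5]$, $\alpha_D\in[1/8,1/4]$, and $\alpha_0,\alpha_m\in[1/2,2]$. We require
$$u_p=\prod_{\tau<T_p}\frac{\alpha_{H(p)}(\tau)}{\alpha_S(\tau)},\qquad v_p=\prod_{\tau<T_{p+1}}\frac{\alpha_D(\tau)}{\alpha_{H(p)}(\tau)}\qquad(p\le N).$$
All factors lie in $[1/16,1/2]$. So the right sides define a continuous map of the cube $[16^{-T_{N+1}},1]^{2N}$ into itself, and Brouwer's fixed point theorem provides a solution.

With this choice, the hub entry of courier $p$ divided by its source entry equals one in round $T_p$. Its drain entry divided by its hub entry equals one in round $T_{p+1}$. Both quotients at least double in every round.

Let the *home* of courier $p$ be $S$ before round $T_p$, the hub $H(p)$ during *phase $p$*, that is, for $T_p\le\tau<T_{p+1}$, and $D$ afterwards. Since entries are at most one, the mass of courier $p$ outside its home is at most $2^{-|\tau-T_p|}+2^{-|\tau-T_{p+1}|}$. Let $\zeta(\tau)$ be the sum of these misplaced masses, and let $d(\tau)$ be the distance from $\tau$ to $\{T_1,\dots,T_{N+1}\}$. Summing geometric series on both sides of $\tau$ gives
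$$\zeta(\tau)\le8\cdot2^{-d(\tau)}.\tag{9}$$
The *core* of phase $p$ consists of the rounds from $T_p+10$ to $T_{p+1}-10$. In a core we have $\zeta<0.01$, and the sum of $\zeta$ over a core is less than one.

The second part shows that the links move together. At most one courier is at home in a hub, and $\zeta\le8$. Hence $\alpha_0,\alpha_m\in[1-1/h,\,1+9/h]$ in all rounds. For $0<i<m$ we have $\alpha_i(0)=1$, and by (2) $\alpha_i(\tau+1)$ is a weighted average of $\alpha_{i-1}(\tau),\alpha_i(\tau),\alpha_{i+1}(\tau)$. By induction $|x_{i+1}-x_i|=|\alpha_i-1|\le9/h$. Thus in all rounds
$$\sum_{0<i<m}|x_{i+1}-x_i|<0.01 .\tag{10}$$

The third part shows that every phase reverses the chain. Define
$$G(\tau)=\frac1m\sum_{j\le m}\log\frac{x_j(\tau)}{1-x_j(\tau)} .$$
Then $G(0)=0$, and by (8) the increments telescope, $G(\tau+1)-G(\tau)=m^{-1}\log(\alpha_m/\alpha_0)$. Their absolute value is at most $11/(hm)$. In an odd phase $p$ we have
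$$\alpha_0=1+\frac{x_1+\zeta_0}{h},\qquad\alpha_m=1-\frac{x_m-\zeta_m}{h},\qquad|\zeta_0|\le\zeta,\quad0\le\zeta_m\le\zeta,\tag{11}$$
where $1+\zeta_0$ and $\zeta_m$ are the courier masses in the two hubs.

Suppose that $G\ge-0.2$ in a round of the core. Then some $x_j$ exceeds $0.45$, and by (10) all exceed $0.44$. Hence $\alpha_0-\alpha_m\ge0.86/h$, and $G$ decreases by at least $1/(2hm)$. At the start of the core, $G+0.2\le13T_p/(hm)$. So $G$ falls below $-0.2$ in some round of the core no later than $28T_p$. It then stays below $-0.2+11/(hm)$ until the core ends. Twenty rounds later, at the start of the next core, we still have $G<-0.2+231/(hm)<0$.

Reflection of the chain replaces $x_j$ by $1-x_{m+1-j}$ and $G$ by $-G$, and it exchanges the roles of odd and even phases. Hence the core that follows an even phase starts with $G>0$.

From now on let $p\ge2$. By reflection it suffices to treat odd $p$. Let $\tau_0\le28T_p$ be the first round of the core with $G\le0$. Since the core starts with $G>0$, we have $G(\tau_0)>-0.2$. By (10),
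$$0.44\le x_j(\tau_0)\le0.51\quad\text{for all }j\le m.\tag{12}$$
The round $\tau_1=\tau_0+R$ lies in the same core, and $d(\tau_1)\ge R$.

The fourth part shows that the entries $x_j$ decay slowly. Define
$$c_j=hm+(j-1)(m-j),\qquad y(\tau_0)=\frac1{3hm},\qquad y(\tau+1)=\frac{y(\tau)}{1+2y(\tau)+\zeta(\tau)/h}.$$
We claim that $x_j(\tau)\ge c_jy(\tau)$ for all $j$ and $\tau_0\le\tau\le\tau_1$. For $\tau=\tau_0$ this follows from (12), since $c_jy(\tau_0)\le0.34$.

For the induction step hold $\zeta_0$ and $\zeta_m$ fixed, and regard the $\alpha_i$ as the functions of $x\in(0,1)^m$ given by (8) and (11). Then $x_j/\alpha_{j-1}$ is non-decreasing, and $(1-x_j)/\alpha_j$ is non-increasing, in every coordinate of $x$. So the map (8) is order preserving, and it suffices to evaluate it at the point $x=(c_1y,\dots,c_my)$. At this point
$$\alpha_{j-1}-\alpha_j=\begin{cases}2y+\zeta_0/h,&j=1,\\ 2y,&1<j<m,\\ 2y-\zeta_m/h,&j=m.\end{cases}$$
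Since $\alpha_j\ge1-x_j$, the value of the map is
$$\frac{x_j}{1+(1-x_j)(\alpha_{j-1}-\alpha_j)/\alpha_j}\ge\frac{c_jy}{1+2y+\zeta/h}=c_jy(\tau+1).$$
This proves the claim. The recursion reads $1/y(\tau+1)=(1+\zeta/h)/y(\tau)+2$. Hence $1/y(\tau_1)\le e^{1/h}(3hm+2R)\le4hm/(3\varepsilon)$, and
$$x_1(\tau_1)+x_m(\tau_1)\ge2hm\,y(\tau_1)\ge3\varepsilon/2.\tag{13}$$

The fifth part evaluates the error. If all couriers were entirely at home, the source would be overfitted by $7N+1-p$, and the drain would be underfitted by the same amount. The misplaced mass changes the vector of row sums by at most $2\zeta$ in $L_1$-norm. With the even integer $\lambda_p=2(7N+1-p)$ we obtain
$$\Bigl|f(2\tau)-\lambda_p-x_1-x_m-\sum_{0<i<m}|x_{i+1}-x_i|\Bigr|\le2\zeta .$$
By (10) and (12), $f(2\tau_0)<\lambda_p+1.1$. By (9), $2\zeta(\tau_1)\le16\cdot2^{-R}<\varepsilon/2$, so (13) gives $f(2\tau_1)>\lambda_p+\varepsilon$.

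By monotonicity, all $2R+1\ge hm/(4\varepsilon)$ steps from $2\tau_0$ to $2\tau_1$ have an error that differs from every even integer by more than $\varepsilon$. The phases $p=2,\dots,N$ together supply at least $(N-1)hm/(4\varepsilon)\ge100mN^2/\varepsilon$ such steps. □

**Theorem 2** (Sharpness) *There is an absolute constant $c>0$ with the following properties.*

(a) *For $k\ge5$ and $0<\varepsilon\le c$ there are a positive matrix with at most $k$ rows and marginals with $r_+=s_+=1$ for which at least $c\min\{k,1/\varepsilon\}/\varepsilon^2$ steps are $\varepsilon$-transient.*

(b) *For $n\ge2$ and $0<\varepsilon\le1/4$ there is a positive $n\times n$ matrix for which, with all marginals equal to one, the $L_1$-error differs from every even integer by more than $\varepsilon$ in at least $cn^3/\varepsilon$ steps.*

*Proof* Each $f(t)$ depends continuously on the weight matrix, and the claims involve finitely many strict inequalities. Zero weights may therefore be replaced by small positive ones at the end.

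(a) Put $N=\lfloor1/(8044\varepsilon)\rfloor$, which is at least two if $c$ is small, and put $m=\min\{k-3,N\}$. Apply Lemma 2 with tolerance $1/4$. The marginal total $M$ is at most $1/(4\varepsilon)$, and at least $400mN^2$ steps are $1/4$-transient. Dividing the marginals by $M$ divides errors and levels by $M$. These steps then become $\varepsilon$-transient.

(b) For $n\ge4022$ apply Lemma 2 with $m=N=\lfloor n/2011\rfloor$. Replace row $i$ by $r_i$ rows and column $j$ by $s_j$ columns, all with marginal one. Give each copy of cell $(i,j)$ the weight $a_{ij}/(r_is_j)$. By induction its entry in step $t$ is $a_{ij}(t)/(r_is_j)$, so the errors are unchanged. An identity block brings the size up to $n$.

For $n<4022$ adjoin an identity block to $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. The error is $f(t)=2/(t+2)$, which lies in $(\varepsilon,1]$ in at least $1/\varepsilon$ steps. □

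Thus the worst-case number of transient steps has exact order $\varepsilon^{-3}$ over all sizes and all marginals of total one. In doubly stochastic scaling, the worst-case time away from the even integers has exact order $n^3/\varepsilon$.

## 4 Prescribed $L_1$-errors

We now let the marginals vary together with the weights. A *problem* is a triple $(A,r,s)$ with finitely or countably many rows and columns, and with summable weights and marginals. The IPF procedure is defined as before. As in the finite case, $f(t)$ is the $L_1$-distance between $A(t)$ and $A(t+1)$, and it is non-increasing by the triangle inequality.

Two operations are used. First, multiplying both marginals by a constant multiplies the errors by that constant, and the errors of a block-diagonal problem are the sums of the errors of its blocks.

Second, let a problem be the union of an increasing sequence of finite problems. Then their errors in step $t$ converge to its error in step $t$. To see this, pad the finite matrices with zeros, so that the weights converge in $L_1$. If the matrices converge in $L_1$ before a step, then after the step their entries and their totals converge. By Scheffé's lemma they again converge in $L_1$.

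The starting point is a triangular $2\times2$ matrix, of the kind used for illustration by Brossard and Leuridan (2018). For $0<q<1$ and an integer $n\ge0$ let
$$A=\begin{pmatrix}q&z_0\\0&1-z_0\end{pmatrix},\qquad r=(1,q),\qquad s=(q,1),\qquad z_t=\frac{1-q}{1+q^{\,t-n-1/2}} .$$
Every step $t\ge1$ replaces the top right entry $z$ by $z/(z+q)$, so this entry equals $z_t$ in step $t$. Therefore
$$f(t)=2(1-q-z_t)=\frac{2(1-q)}{1+q^{\,n+1/2-t}} .\tag{14}$$
As $q\to0$ the error tends to $2$ for $t\le n$, and to $0$ for $t>n$. For fixed $q$, however, it has a geometric tail, which obstructs the realization of rapidly converging sequences. The next two lemmas remove this tail.

The *open lines* of step $t$ are the rows if $t$ is even, and the columns if $t$ is odd. The *deviation* of an open line is its current sum minus its marginal. The error is the sum of the *surplus*, which totals the positive deviations, and the *deficit*, which totals the absolute values of the negative ones. Step $t+1$ adds mass equal to the deficit of step $t$ and removes mass equal to its surplus. Hence
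$$\text{surplus}(t+1)\le\text{deficit}(t),\qquad\text{deficit}(t+1)\le\text{surplus}(t).\tag{15}$$

**Lemma 3** (Injection) *Consider a finite problem, a step $t\ge1$, and positive numbers $w_i$ indexed by the open lines of step $t$, with sum $W$. For $\eta>0$ one can adjoin one row and one column, with marginals $\eta$ and $W$ in some order, so that the following holds as $\eta\to0$.*

(a) *The new weights tend to zero.*

(b) *The error in every step $u<t$ tends to its old value plus $W$.*

(c) *In step $t$ the deviation of each old open line $i$ tends to its old value plus $w_i$, and the deviation of the new open line tends to zero.*

*Proof* Let $t=2p$ be even. Let $\rho_i(u)$ be the product of the divisors applied to row $i$ in steps $1,\dots,u$ of the old problem. Adjoin a row $*$ with marginal $\eta$ and a column $*$ with marginal $W$. The only new positive weights are
$$a_{**}=\eta,\qquad a_{i*}=\eta^{p+1/2}\,w_i\,\rho_i(t).$$
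We show by induction on $v=0,\dots,p$ that the old block tends to its old value in all steps up to $2v$, and that
$$\frac{a_{i*}(2v)}{a_{**}(2v)}\sim\eta^{\,p-v-1/2}\,W^v\,w_i\,\frac{\rho_i(t)}{\rho_i(2v)} .\tag{16}$$
This is clear for $v=0$. If it holds for some $v<p$, then $a_{i*}(2v)\to0$ and $a_{**}(2v)\to W$. In step $2v+1$ the divisors of the old rows therefore tend to their old values, while the divisor of row $*$ is asymptotic to $W/\eta$. Step $2v+2$ preserves quotients within a column. This gives the assertion for $v+1$.

In even steps before $t$, the new row has a deviation tending to $W$. In odd steps before $t$, all entries of the new column tend to zero, so its deviation tends to $-W$. This proves (b). For $v=p$ the quotients (16) are asymptotic to $\eta^{-1/2}W^pw_i$. Hence $a_{**}(t)\to0$ and $a_{i*}(t)\to w_i$, which proves (c).

For odd $t=2p+1$ interchange rows and columns in the construction, and use the products of the column divisors, including those of step $0$. Step $0$ leaves the corner entry at $\eta$, and the other new entries tend to zero. The same induction gives (16) with step $2v+1$ in place of step $2v$, and the conclusions follow as before. □

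**Lemma 4** (Cutoff) *Let $n\ge0$, and let $\theta_n,\theta_{n+1},\dots$ be positive numbers. There is a countable problem with $r_+=s_+=1$ such that $f(n)\ge2-\theta_n$, and $f(t)\le\theta_t$ for all $t>n$.*

*Proof* Choose positive numbers $\delta_t$, $t\ge n$, with $\delta_{t+1}\le\delta_t/2$, $9\delta_t\le\theta_{t+1}$, and $21\delta_n\le\min\{\theta_n,1\}$. We construct increasing finite problems $\Pi_t$, $t>n$, such that in step $t$ the problem $\Pi_t$ has deficit at most $\delta_t$ and surplus at most $2\delta_{t-1}$.

For $\Pi_{n+1}$ take the problem in (14), with $q\le\delta_n$ so small that $f(n)\ge2-\delta_n$ and $f(n+1)\le\delta_{n+1}$.

Suppose $\Pi_t$ is given. By (15), in step $t+1$ it has surplus at most $\delta_t$ and deficit at most $2\delta_{t-1}$. Choose positive numbers $w_i$ that exceed the deficits of the individual open lines, by $\delta_t/2$ in total. Then $W<3\delta_{t-1}$. Apply Lemma 3 to step $t+1$. As $\eta\to0$, the deficit in this step tends to zero and the surplus tends to a value of at most $3\delta_t/2$.

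A small $\eta$ thus yields a problem $\Pi_{t+1}$ with the required bounds. We also choose $\eta$ so small that the errors in steps $0,\dots,t$ change by at most $3\delta_{t-1}$, both new marginals are at most $3\delta_{t-1}$, and the new weights sum to at most $\delta_t$.

The union of the problems $\Pi_t$ has summable weights, and its marginal totals lie in $[1,1+7\delta_n]$. Its errors satisfy $f(n)\ge2-7\delta_n$ and
$$f(t)\le\delta_t+2\delta_{t-1}+\sum_{u\ge t}3\delta_{u-1}\le9\delta_{t-1}\qquad(t>n).$$
Since $|r_+-s_+|\le f(t)\to0$, the totals agree. Divide the marginals by their common total. The upper bounds persist, and $f(n)\ge(2-7\delta_n)/(1+7\delta_n)\ge2-21\delta_n$. □

**Theorem 3** (Prescribed curves) *Let $2>e_0>e_1>\cdots$ be a strictly decreasing sequence with limit $e_\infty\ge0$.*

(a) *There is a countable problem with $r_+=s_+=1$ and $f(t)=e_t$ for all $t\ge0$. If $e_\infty=0$, its IPF sequence converges in $L_1$ to a matrix with marginals $r$ and $s$.*

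(b) *For every $T\ge0$ there is a $(2T+4)\times(2T+4)$ problem with $r_+=s_+=1$, with $f(t)=e_t$ for $t\le T$, and with limiting error $e_\infty$.*

(c) *The order of the size in* (b) *is optimal. For every $T\ge2$ there is a sequence for which each $k\times\ell$ problem with $r_+=s_+=1$ and $f(t)=e_t$ for $t\le T$ has $k+\ell\ge T/2$.*

*Proof* (a) Put $d_t=e_t-e_{t+1}>0$. Since $e_0<2$, we can fix $\delta\in(0,1)$ with $(e_0-e_\infty)/(2-\delta)<1-e_\infty/2$. For every $n\ge0$, Lemma 4 provides a problem with totals one whose errors $f_n(t)$ are summable, and whose decrements $g_n(t)=f_n(t)-f_n(t+1)\ge0$ satisfy
$$g_n(n)\ge2-\delta,\qquad g_n(t)\le\delta\,2^{-n-1}d_t/d_n\quad(t\ne n).\tag{17}$$
Here we use $g_n(t)\le2-f_n(n)$ for $t<n$, and $g_n(t)\le f_n(t)$ for $t>n$.

We seek positive numbers $c_n$ with $\sum_nc_ng_n(t)=d_t$ for all $t$. With $c_n=\xi_nd_n/g_n(n)$ these equations become
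$$\xi_t=1-\sum_{n\ne t}\frac{d_n\,g_n(t)}{d_t\,g_n(n)}\,\xi_n .$$
By (17) the coefficients in each sum are nonnegative and total at most $\delta$. The right side is therefore a contraction in the supremum norm, and it maps sequences with values in $[0,1]$ to sequences with values in $[1-\delta,1]$. Its fixed point gives the numbers $c_n$, with $c_+\le(e_0-e_\infty)/(2-\delta)$.

Multiply the marginals of the $n$th problem by $c_n$, and scale its weights to total $2^{-n}$. Arrange these problems as diagonal blocks. Define $b>0$ by $2b=1-c_+-e_\infty/2$. Adjoin two $1\times1$ blocks whose row and column marginals are $(b+e_\infty/2,\,b)$ and $(b,\,b+e_\infty/2)$. The marginal totals are now one, and
$$f(t)=e_\infty+\sum_nc_nf_n(t)=e_\infty+\sum_{u\ge t}\sum_nc_ng_n(u)=e_t .$$

The IPF sequence of the $n$th block converges in $L_1$, because its errors are summable. If $e_\infty=0$, the two extra blocks are constant. By dominated convergence the whole IPF sequence then converges in $L_1$, and its limit has error zero.

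(b) Repeat the construction with $n,t\le T$, redefining $d_T=e_T-e_\infty$ and $g_n(T)=f_n(T)$. Now (17) consists of finitely many conditions, and the $2\times2$ problems in (14) meet them for small $q$.

(c) Put $\omega(t)=1-f(t)/2$. For even $t$,
$$\omega(t)=\sum_{i\le k}\min\{a_{i+}(t),r_i\},\qquad\omega(t+1)=\sum_{j\le\ell}\min\{a_{+j}(t+1),s_j\}.$$
Choose a row $i$ that contributes at least $\omega(t)/k$, and let $j$ be the column of its largest entry. Then $r_i\ge\omega(t)/k$, $s_j\ge a_{ij}(t)\ge\omega(t)/(k\ell)$, and $a_{ij}(t+1)\ge r_i/\ell$. Consequently
$$\omega(t)/(k\ell)\le\min\{r_i,s_j\}\le\ell\,\omega(t+1).$$
Prescribe $\omega(t)=T^{3(t-T-1)}$ for $t\le T$. We may assume $k,\ell<T$. Then the displayed ranges, for even $t<T$, are disjoint. There are at least $T/2$ of them, and each contains a marginal. □

By Theorem 3(b), every non-increasing sequence in $[0,2]$ is a pointwise limit of error sequences of finite matrices. In particular, without information on the problem, a long stretch of nearly constant errors says nothing about how much further the error will fall. A stretch of exactly constant errors does.

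**Theorem 4** (Ties) *If a finite problem has $f(t)=f(t+L)$ for some $L\ge1$, then*
$$f(t)-\lim_{u\to\infty}f(u)\le\frac{r_++s_+-f(t)}{L}.$$
*For no $L$ can the factor $1/L$ be replaced by a smaller one.*

*Proof* Restarting from $A(t)$, transposed if $t$ is odd, we may assume $t=0$. Let $U$ and $O$ be the sets of underfitted and of overfitted rows of $A(0)$. Distances refer to the bipartite graph whose edges are the cells with positive weight.

The deviation of an open line in step $u+1$ is minus a linear combination of the deviations of its neighbors in step $u$. The coefficients are positive, and those belonging to any one line of step $u$ sum to one. Thus $f(u+1)=f(u)$ if and only if no line has two neighbors with deviations of opposite signs.

By induction on $u\le L$, the lines reached from $U$ by a walk of length $u$ have deviations of sign $(-1)^{u+1}$ in step $u$. Those reached from $O$ have the opposite sign. Hence the distance between $U$ and $O$ exceeds $2L$.

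For $p=1,\dots,L$ let $K_p$ be the set of rows at distance $2p$ from $U$. These sets are disjoint and consist of exactly fitted rows. Therefore
$$2\sum_{p\le L}r_{K_p}\le2\sum_{i\le k}\min\{a_{i+}(0),r_i\}=r_++s_+-f(0).$$
Let $I$ be the set of rows at distance less than $2p$ from $U$, and put $J=J_A(I)$. Then $I$ contains $U$ and is disjoint from $O$. The rows of $I'$ with a positive weight in $J$ belong to $K_p$. With (1) we obtain
$$f(0)=r_I-s_J+s_{J'}-r_{I'}+2a_{I'\times J}(0)\le\lim_{u\to\infty}f(u)+2r_{K_p}.$$
Averaging over $p$ proves the inequality.

For sharpness let $0<\eta<1/2$, and take rows $0,\dots,L+1$ and columns $1,\dots,L+1$. The positive weights are $a_{j-1,j}=\eta$ and $a_{jj}=1-\eta$. The marginals are $r=(1-\eta,1,\dots,1,\eta)$ and $s=(1,\dots,1)$. Only the first and the last row deviate, and their distance is $2L+2$. Hence $f(0)=f(L)=2-4\eta$.

Interchanging the weights $\eta$ and $1-\eta$ gives a matrix with marginals $r$ and $s$, so the limiting error is zero. The two sides of the inequality are $2-4\eta$ and $2+4\eta/L$, and their quotient tends to one as $\eta\to0$. □

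For a finite problem with marginals of total one and a convergent IPF sequence, the error can thus stand still for $L$ steps only at a value of at most $2/(L+1)$. Hence the word "strictly" cannot be omitted from Theorem 3.
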